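# The cost of confidence and consistency when the computer model is emulated

Claude

*Autonomous unpublished manuscript*

**Summary.** The conservative and consistent set of Plumlee (2019) covers the best parameter of an inexact computer model at every sample size, provided that the model is known. Computation and consistency were left open for a model seen only through finitely many runs. We treat both, assuming known reproducing kernel norm bounds on the model and the discrepancy. For independent and identically distributed field data, the extended set eventually excludes every parameter that any valid method can exclude. A randomized search decides membership, up to a tolerance $\tau$ in the score, with $e^K$ calibrations of known surrogates times a polynomial factor. Here $K=\varepsilon(\varepsilon+4b)/(2\tau)$, where $\varepsilon$ bounds the emulation error and $b$ bounds the discrepancy. For methods that reach the parameter space only through an optimizer, an example with two calibration parameters forces $\exp\{K-O(\sqrt K)\}$ calls, so the exponent is sharp. With a Gaussian kernel and a listed parameter space of growing dimension, membership is NP-hard. There, every valid method that attains the tolerance needs time exponential in $K$, under the randomized exponential time hypothesis.

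*Keywords*: Computer experiment; Emulation; Lower bound; Model discrepancy; Non-convex optimization; Uncertainty quantification

## 1. Introduction

Calibrating a computer model means using noisy field observations to locate the parameter at which the model comes closest to the physical system. There are two obstacles besides noise. The model is inexact, so a discrepancy remains even at the best parameter. The model is also usually expensive, so it is run a limited number of times and emulated elsewhere.

Kennedy and O'Hagan (2001) handle both obstacles through prior distributions. Frequentist theory for confidence sets has concentrated on the first. Tuo and Wu (2015) take emulation error to be negligible. Wong *et al.* (2017) include the emulator in a bootstrap, but prove their results for a known model.

Plumlee (2019) constructed a set that has finite sample coverage for any field design and, if the inputs cover the input space, eventually excludes each suboptimal parameter. Membership is a convex problem, but again the model must be known. Section 10 of that paper suggests optimizing over the model and the discrepancy together. It leaves open how to compute the resulting *joint set* and whether that set is consistent.

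This paper answers both questions and shows how far the computation can be improved. We assume known norm bounds on the model and the discrepancy. Let $\varepsilon$ bound the emulation error, let $b$ bound the discrepancy, let $\tau$ be the excess score that the user will tolerate, and put

$$K=\frac{\varepsilon(\varepsilon+4b)}{2\tau}. \tag{1}$$

There are three findings.

(a) *Computation.* About $e^K$ short random walks decide membership to tolerance $\tau$, with an arbitrarily small loss of coverage. Each step calibrates a known surrogate and solves one convex programme. The number of steps depends on the parameter space only through $\varepsilon$.

(b) *Consistency.* With independent and identically distributed field data, the joint set eventually excludes every parameter that some valid method excludes with probability above its level.

(c) *Lower bounds.* Among methods that reach the parameter space only through an optimizer, $e^K$ cannot be replaced by $e^{cK}$ for any $c<1$. Exponential growth persists however small $\varepsilon/b$ is. For unrestricted methods, growth exponential in $K$ is necessary under the randomized exponential time hypothesis.

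The lower bounds are worst case statements about a fixed collection of runs.

Sections 2 and 3 give the setting and the joint set. Sections 4–6 establish (a)–(c), Section 7 discusses related work and Section 8 concludes. The longer proofs are in the appendices.

## 2. Setting and notation

### 2.1. Data and assumptions

The field data are $Y_i=y(x_i)+e_i$, $i=1,\ldots,n$, where $y$ is a bounded function on an input space $\mathbb X$ and the errors are independent of the inputs. A known number $q_n$ satisfies $\mathbb P(\sum e_i^2\le q_n)\ge1-\alpha$.

The computer model is $f_t(x)=f(x,t)$, $t\in\Theta$. Its values are known at $N$ fixed run sites in $\mathbb X\times\Theta$. For a finite measure $\mu$ on $\mathbb X$, write $|u|_\mu^2=\int u^2\,\mathrm d\mu$. A parameter is *optimal* if it minimizes the score $l(y,f_t)=|y-f_t|_\mu^2$ over $\Theta$.

*Assumption 1.* The kernels $k$ on $\mathbb X\times\Theta$ and $\kappa$ on $\mathbb X$ are bounded and measurable, with separable reproducing kernel Hilbert spaces $H_k$ and $H_\kappa$. Constants $\rho$ and $\eta$ are given, and $\|f\|_k\le\rho$.

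This assumption holds throughout. The admissible models and discrepancies are

$$\mathcal G=\{g:\|g\|_k\le\rho,\ g=f\text{ at the run sites}\},\qquad D=\{d:\|d\|_\kappa\le\eta\}.$$

*Definition 1.* A possibly randomized set $S$ has *coverage* $1-\alpha$ if $\mathbb P(\theta\in S)\ge1-\alpha$ for every field design, whenever $\|f\|_k\le\rho$, $\theta$ is optimal and $y-f_\theta\in D$.

### 2.2. Sizes of the emulation error and the discrepancy

Let $\hat f$ be the minimum norm interpolant of the runs. Let $H_0\subset H_k$ consist of the functions that vanish at the run sites. Its kernel $k_0$ is the kriging covariance. With $\rho_0^2=\rho^2-\|\hat f\|_k^2$,

$$\mathcal G=\{\hat f+\rho_0z: z\in H_0,\ \|z\|_k\le1\}.$$

Fix the parameter $\theta$ under examination and put $\phi_{t,x}=k_0\{\cdot,(x,t)\}-k_0\{\cdot,(x,\theta)\}$. In equation (1), $\varepsilon$ and $b$ are any positive numbers with

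$$\varepsilon^2\ge\rho_0^2\sup_t\int\|\phi_{t,x}\|_k^2\,\mathrm d\mu(x),\qquad b^2\ge\eta^2\int\kappa(x,x)\,\mathrm d\mu(x). \tag{2}$$

The first integrand is the kriging variance of $f_t(x)-f_\theta(x)$. By the Cauchy–Schwarz inequality, $|d|_\mu\le b$ on $D$ and $|(g_t-g_\theta)-(\hat f_t-\hat f_\theta)|_\mu\le\varepsilon$ on $\mathcal G$.

## 3. The joint set

The pairs that explain both sets of data at $\theta$ form the convex set

$$C(\theta)=\Big\{(g,d)\in\mathcal G\times D:\ \sum_{i=1}^n\{Y_i-g_\theta(x_i)-d(x_i)\}^2\le q_n\Big\}.$$

If the model were $g$ and nature were $g_\theta+d$, a competitor $t$ would improve the score by

$$F_t(g,d)=|d|_\mu^2-|d-(g_t-g_\theta)|_\mu^2 .$$

The joint set with tolerance $\tau\ge0$ is

$$\mathrm{JS}(\tau)=\{\theta\in\Theta:\ \sup_{t\in\Theta}F_t(g,d)\le\tau\text{ for some }(g,d)\in C(\theta)\}.$$

When $f$ is known, $\mathrm{JS}(0)$ is Plumlee's set.

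*Proposition 1.* $\mathrm{JS}(0)$ has coverage $1-\alpha$.

*Proof.* Under the conditions of definition 1, the pair $(f,y-f_\theta)$ has $F_t\le0$ for all $t$. It lies in $C(\theta)$ whenever $\sum e_i^2\le q_n$. □

The constraints $F_t\le0$ are linear in $d$ but not convex in $(g,d)$. A simple convex relaxation is available. Replacing $g$ by $\hat f$ changes the positive part of $F_t$ by at most $2b\varepsilon$, because $r\mapsto(|d|_\mu^2-r^2)_+$ is $2b$-Lipschitz. Imposing $F_t(\hat f,d)\le2b\varepsilon$ for all $t$ therefore gives a set between $\mathrm{JS}(0)$ and $\mathrm{JS}(4b\varepsilon)$.

This relaxation lets the emulator err against every competitor at once, even when no single admissible model can do so. The question is what it costs to remove that slack.

## 4. Solving the optimization problem

Fix $\tau>0$. Write $(g,d)=(\hat f+\rho_0z,\eta w)$ and regard $a=(z,w)$ as a point of $H=H_0\times H_\kappa$, with

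$$\|a\|^2=p\|z\|_k^2+(1-p)\|w\|_\kappa^2,\qquad p=\frac{\varepsilon+b}{\varepsilon+2b}.$$

Then $C(\theta)$ is a closed convex subset of the unit ball of $H$. If it is empty, exclude $\theta$. Otherwise let $\Pi$ denote projection onto it.

The search uses random perturbations built from kernel functions. With $c=1+b/\varepsilon$, define

$$\psi_{t,x}=\Big(\frac{\rho_0\sqrt c}{p}\,\phi_{t,x},\ -\frac{\eta}{(1-p)\sqrt c}\,\kappa(\cdot,x)\Big),\qquad W_t=\int\|\psi_{t,x}\|^2\,\mathrm d\mu(x).$$

To generate $\xi_t$, draw $x$ with density $\|\psi_{t,x}\|^2/W_t$ relative to $\mu$. Then set $\xi_t=\pm\sqrt{W_t}\,\psi_{t,x}/\|\psi_{t,x}\|$ with a fair sign. If $W_t=0$, set $\xi_t=0$.

The tuning constants are

$$\lambda=K+1,\qquad M=3b(\varepsilon+2b),\qquad \delta=\frac1{\lambda(4\lambda+M^2/\tau^2)},$$

$$\gamma_1=\frac{\delta e^{-K\delta}}{2\tau},\qquad \gamma_2=\Big(\frac{\delta}{2\lambda\tau}\Big)^{1/2},\qquad T=\Big\lceil\frac{3(\lambda+1)}{\delta}\Big\rceil .$$

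A *walk* starts at $a=\Pi(0)$ and repeats the following steps at most $T+1$ times.

*Step 1.* Calibrate the current surrogate $g$ to the current response $g_\theta+d$. If $\sup_tF_t(a)\le\tau$, stop with success. Otherwise obtain, by any measurable rule, a $t$ with $F_t(a)>\tau$.

*Step 2.* Toss a fair coin. On heads move to $\Pi\{a-\gamma_1\nabla F_t(a)\}$. On tails move to $\Pi(a+\gamma_2\xi_t)$.

For $0<\alpha'<1$, run $\lceil5e^K\log(1/\alpha')\rceil$ independent walks. Put $\theta$ in the *search set* $\mathrm{SS}(\tau)$ if any of them succeeds.

*Theorem 1.* For any data, $\mathrm{SS}(\tau)\subset\mathrm{JS}(\tau)$. If $\theta\in\mathrm{JS}(0)$, each walk succeeds with probability at least $e^{-K}/5$. Consequently $\mathrm{SS}(\tau)$ has coverage $1-\alpha-\alpha'$.

Since $M/\tau\le3K/2+6b^2/\tau$, the length $T$ is bounded by a polynomial in $K$ and $b^2/\tau$. When $\varepsilon$ is small relative to $b$, dividing the relaxation's tolerance $4b\varepsilon$ by $r$ corresponds to $K\approx r/2$.

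Step 1 is an ordinary global least squares problem for known functions and requires no new runs of $f$. The projection of $(z,w)$ lies in the span of $(z,0)$, $(0,w)$ and the $2n$ kernel functions at the field inputs. Indeed, projecting onto that span preserves $C(\theta)$ and cannot increase the distance to $(z,w)$. Step 2 is therefore a convex programme with at most $2n+2$ variables and three quadratic constraints. As in Plumlee (2019), we take integrals with respect to $\mu$ to be available. For finite $\mathbb X$ they are sums.

## 5. Consistency

*Assumption 2.* The inputs are independent draws from a distribution $\nu$. The errors are independent and identically distributed with mean 0 and variance $\sigma^2<\infty$, and $q_n/n\to\sigma^2$. At sample size $n$, the run sites are the first $N_n$ terms of a fixed sequence, where $N_n$ is non-decreasing and may be bounded.

Let $\mathcal G_\infty$ be the intersection of the resulting sets $\mathcal G$. Define

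$$\Gamma(\theta)=\inf\Big\{\sup_tF_t(g,d):\ g\in\mathcal G_\infty,\ d\in D,\ g_\theta+d=y\ \ \nu\text{-almost everywhere}\Big\},$$

with $\inf\emptyset=\infty$. This is the smallest excess score of $\theta$ that is compatible with unlimited field data. It is non-negative because $F_\theta=0$.

*Theorem 2.* Suppose that assumption 2 holds.

(a) If $\limsup\tau_n<\Gamma(\theta)$, then almost surely $\theta\notin\mathrm{JS}(\tau_n)$ for all large $n$.

(b) If $\Gamma(\theta)=0$, then for every $n$ every set with coverage $1-\alpha$ contains $\theta$ with probability at least $1-\alpha$.

Thus $\mathrm{JS}(0)$ eventually excludes every parameter that can be excluded. With enough runs, that means every suboptimal parameter.

*Corollary 1.* Suppose also that $\mathbb X\times\Theta$ is a compact metric space, $k$ is continuous, the sequence of run sites is dense, $N_n\to\infty$ and $\mu\ll\nu$. Then one may take $\varepsilon_n\to0$ in condition (2). With $\tau_n=\varepsilon_n(\varepsilon_n+4b)$, so that $K=1/2$, each suboptimal parameter almost surely lies outside $\mathrm{SS}(\tau_n)$ for all large $n$.

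Consistency therefore needs only a bounded number of walks. The expensive task is to extract all the information from the runs already made.

## 6. Lower bounds

In this section the runs are fixed, and no method may request more.

### 6.1. Methods that use an optimizer

Let $\mathbb X$ be finite, and let $k$ be continuous on $\mathbb X\times\bar\Theta$, where $\bar\Theta$ is a compact metric space.

*Definition 2.* An *optimizer-based method* is given $\theta$, $\mu$, the kernels, the norm bounds and all the data. It learns about $\Theta\subset\bar\Theta$ only by submitting continuous functions and receiving their minimizers over $\Theta$. It may be adaptive and randomized, with unlimited computation between calls. It must have coverage $1-\alpha$ for every closed $\Theta$ that contains $\theta$ and the parameters of the runs, under every rule for breaking ties.

The search of Section 4 is such a method, at level $\alpha+\alpha'$, when the supremum in condition (2) is taken over $\bar\Theta$.

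We also consider *discretized sets*, which restrict the supremum in $\mathrm{JS}(0)$ to $m$ competitors. These may be chosen with full knowledge of $\Theta$ and the data. For a known model, one well-chosen competitor suffices for consistency (Plumlee, 2019, corollary 1).

*Theorem 3.* There are problems satisfying assumption 2, each with a parameter $\theta$, a tolerance $0<\tau<\Gamma(\theta)$ and a number $\pi$, such that the following statements hold for every $n$ and every error distribution.

(i) An optimizer-based method making at most $m$ calls excludes $\theta$ with probability at most $\alpha+m\pi$.

(ii) A discretized set with fewer than $1/\pi$ competitors excludes $\theta$ with probability at most $\alpha$.

The problems can be chosen in either of two ways.

(a) For any $s\ge4$, there are two inputs, $\Theta\subset\mathbb R^2$, $b^2/\tau\le4$, and
$$K=\frac{s+4\sqrt s}{1-2/s},\qquad \pi=2se^{-s}=\exp\{-K+O(\sqrt K)\}.$$

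(b) For any prescribed ratio $\varepsilon/b\in(0,\tfrac12]$ and any integer $L\ge10$, we have $12L\le K\le14L$ and $\pi=e^{-L/8}$.

In case (a) the search excludes $\theta$ for large $n$ with $\exp\{K+O(\log K)\}$ calls. Any optimizer-based method whose power exceeds its level by a fixed amount needs $\exp\{K-O(\sqrt K)\}$ calls. The two exponents agree to first order. In that example $\varepsilon^2$ dominates equation (1). Case (b) shows that the term $\varepsilon b$ is also needed, up to a constant factor.

The idea behind (a) is topological. Every admissible model maps a disc of parameters into the plane and fixes its boundary. It therefore fits $y=0$ exactly somewhere, so a parameter with a known misfit cannot be optimal. However, with a squared norm budget of $s$, a model can squeeze all its well-fitting parameters into an exponentially small region near any boundary point. Each competitor then refutes only a tiny fraction of these models.

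### 6.2. Unrestricted methods

A user who can inspect the whole disc could make the topological argument directly. The next result allows any use of $\Theta$.

The *randomized exponential time hypothesis* states that, for some $c_0>0$, no bounded error algorithm decides 3-SAT with $L$ variables in time $e^{c_0L}$ times a polynomial in the input length. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

*Theorem 4.* Consider problems with a single input, one noise-free field observation and two runs. Let $\Theta$ be an explicit finite list of rational vectors, of unrestricted dimension, and let $k(t,t')=\exp(-|t-t'|^2/2)$.

(a) Deciding whether $\theta\in\mathrm{JS}(0)$ is NP-hard.

(b) Fix $\beta>0$. Suppose that a method has coverage $1-\alpha$ and, given $\tau$, excludes $\theta$ with probability at least $\alpha+\beta$ whenever $\theta\notin\mathrm{JS}(\tau)$. Under the randomized exponential time hypothesis, there is a constant $c_1>0$ such that no such method runs in time $e^{c_1K}$ times a polynomial in the input length.

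Part (b) applies whether or not the method is derived from the joint set.

## 7. Connections with earlier work

Tuo and Wu (2016) bound the effect of emulation on a point estimate of the parameter. History matching (Craig *et al.*, 1997) asks whether a parameter fits acceptably, which is analogous to asking whether $C(\theta)$ is non-empty. Plausible screening (Eckman *et al.*, 2022) does test optimality over a function class. There the unknown function is the objective itself, so the optimality constraints are linear. Here the objective is a squared distance between two unknown functions.

The search combines subgradient steps (Polyak, 1969) with the idea behind Schöning's (1999) algorithm for satisfiability: perturb at a violated constraint, track the distance to an unknown solution, and restart. Its exponent has the same form as the trade-off between entropy and covariance in Eldan's (2020) decomposition of a given probability measure. Vavasis (1992) approximates a single indefinite quadratic objective over a polytope, at a cost exponential in the number of negative eigenvalues. Theorem 1 permits infinitely many non-convex constraints, each of infinite rank, and its exponent involves only a trace bound on their negative curvature.

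The pairing of Möbius maps with a fixed point argument in theorem 3(a) was suggested by the eigenvalue inequalities of Szegő (1954) and Hersch (1970). Hiding a spherical cap, as in theorem 3(b), is a standard device for oracle bounds (Brieden *et al.*, 2001). Minimizing a norm subject to non-convex quadratic constraints is known to be NP-hard (Luo *et al.*, 2007). Theorem 4 obtains hardness within calibration, for a standard kernel, for every valid method and on the scale $K$.

## 8. Concluding remarks

Under known norm bounds, emulation preserves confidence and the strongest possible form of consistency. It destroys convexity, and $K$ measures the resulting worst case cost.

Several questions remain. We have not found the best coefficient of $\varepsilon b$ in equation (1). Theorem 4 uses a growing parameter dimension, and standard kernels in a fixed dimension may allow faster methods. We have not studied the rate at which the joint set shrinks, or the value of making further runs. The constants in Section 4 were chosen for the proof and have not been tuned numerically.

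## Appendix A: Proof of theorem 1

*Lemma 1.* Let $a,v\in C(\theta)$ and put $A=\int\langle\psi_{t,x},v-a\rangle^2\,\mathrm d\mu(x)$. Then

(a) $F_t(v)\ge F_t(a)+\langle\nabla F_t(a),v-a\rangle-A$;

(b) $\mathbb E\langle\xi_t,v-a\rangle^2=A$ and $\|\xi_t\|^2\le2K\tau$;

(c) $\|\nabla F_t(a)\|\le M$ whenever $F_t(a)>0$.

*Proof.* With $u=g_t-g_\theta$, we have $F_t=2\langle d,u\rangle_\mu-|u|_\mu^2$. Let $\Delta u$ and $\Delta d$ be the changes from $a$ to $v$. By the reproducing property,

$$\langle\psi_{t,x},v-a\rangle=\sqrt c\,\Delta u(x)-\Delta d(x)/\sqrt c .$$

The remainder in the first-order expansion of $F_t$ is $2\langle\Delta d,\Delta u\rangle_\mu-|\Delta u|_\mu^2$. Since $c\ge1$, this is at least $-|\sqrt c\,\Delta u-\Delta d/\sqrt c|_\mu^2=-A$, which proves (a).

The identity in (b) follows from the sampling density of $x$. By condition (2),

$$\|\xi_t\|^2=W_t\le\frac{c\varepsilon^2}{p}+\frac{b^2}{c(1-p)}=\varepsilon(\varepsilon+2b)+\varepsilon b\,\frac{\varepsilon+2b}{\varepsilon+b}\le\varepsilon(\varepsilon+4b)=2K\tau .$$

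For (c), $F_t(a)>0$ gives $|d-u|_\mu\le|d|_\mu\le b$, and hence $|u|_\mu\le2b$. A direction $(z',w')$ changes $u$ by at most $\varepsilon\|z'\|_k$ and $d$ by at most $b\|w'\|_\kappa$, in the norm $|\cdot|_\mu$. The directional derivative $2\langle\Delta d,u\rangle_\mu+2\langle d-u,\Delta u\rangle_\mu$ is therefore at most $4b^2\|w'\|_\kappa+2b\varepsilon\|z'\|_k$. As $p\ge\frac12$,

$$\|\nabla F_t(a)\|^2\le\frac{16b^4}{1-p}+\frac{4b^2\varepsilon^2}{p}\le16b^3(\varepsilon+2b)+8b^2\varepsilon^2\le M^2.\qquad\square$$

A successful walk ends at a point of $C(\theta)$ with $\sup_tF_t\le\tau$. This proves the inclusion in theorem 1.

Now condition on the data and suppose that $\theta\in\mathrm{JS}(0)$. Fix $v\in C(\theta)$ with $F_t(v)\le0$ for all $t$, and define

$$\Phi(a)=\exp(-\lambda\|v-a\|^2).$$

Projection onto $C(\theta)$ cannot increase the distance to $v$, so it cannot decrease $\Phi$. In particular $\Phi\{\Pi(0)\}\ge e^{-\lambda}$.

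Consider a step from $a$, with $F_t(a)>\tau$. Lemma 1(a) gives $\langle\nabla F_t(a),v-a\rangle\le A-\tau$. By lemma 1(c) and $e^x\ge1+x$, the gradient move multiplies $\Phi$ by at least

$$1+2\lambda\gamma_1(\tau-A)-\lambda\gamma_1^2M^2. \tag{3}$$

For the random move, use lemma 1(b), the symmetry of $\xi_t$ and $\cosh x\ge1+x^2/2$. In expectation, this move multiplies $\Phi$ by at least

$$e^{-K\delta}\,\mathbb E\cosh(2\lambda\gamma_2\langle\xi_t,v-a\rangle)\ge e^{-K\delta}(1+2\lambda^2\gamma_2^2A)=e^{-K\delta}+2\lambda\gamma_1A. \tag{4}$$

The unknown $A$ cancels when expressions (3) and (4) are added. Since $\lambda-K=1$, their sum is

$$\begin{aligned}1+e^{-K\delta}(1+\lambda\delta)-\lambda\gamma_1^2M^2&\ge1+(1-K\delta)(1+\lambda\delta)-\frac{\lambda\delta^2M^2}{4\tau^2}\\&=2+\delta-\lambda\delta^2\Big(K+\frac{M^2}{4\tau^2}\Big)\ \ge\ 2+\frac{3\delta}4 .\end{aligned}$$

Each step thus multiplies $\Phi$, in conditional expectation, by at least $r=1+3\delta/8$.

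Let $a_j$ be the position after $j$ moves, and let $U$ be the first $j$ with $\sup_tF_t(a_j)\le\tau$. Then $r^{-(j\wedge U)}\Phi(a_{j\wedge U})$ is a submartingale. Since $\Phi\le1$,

$$e^{-\lambda}\le\mathbb P(U\le T)+r^{-T}.$$

As $\delta\le\frac14$, we have $\log r\ge\delta/3$, so $r^{-T}\le e^{-\lambda-1}$. Hence

$$\mathbb P(U\le T)\ge(e^{-1}-e^{-2})e^{-K}\ge e^{-K}/5 .$$

All the walks fail with probability at most $\alpha'$, and proposition 1 gives the coverage. □

## Appendix B: Proofs for Section 5

We use one compactness argument twice. Any bounded sequence of pairs $(g,d)$ has a weakly convergent subsequence in $H_k\times H_\kappa$. Weak convergence preserves the norm bounds and implies bounded pointwise convergence. The limit therefore reproduces every run that the sequence eventually reproduces. By dominated convergence, each $F_t$ and the quantity $|y-g_\theta-d|_\nu$ converge to their values at the limit.

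### B.1. Proof of theorem 2

Write $(g_\theta+d)(x)=\langle(g,d),\chi(x)\rangle$ in the unweighted product space, where $\chi(x)=(k\{\cdot,(x,\theta)\},\kappa(\cdot,x))$ is bounded. The mean squared residual is a quadratic function of $(g,d)$. Its coefficients are the sample means of $Y_i^2$, $Y_i\chi(x_i)$ and $\chi(x_i)\otimes\chi(x_i)$. By the strong law in separable Hilbert spaces, almost surely

$$\frac1n\sum_{i=1}^n\{Y_i-g_\theta(x_i)-d(x_i)\}^2\to\sigma^2+|y-g_\theta-d|_\nu^2$$

uniformly on bounded sets.

On this event, suppose that $\theta\in\mathrm{JS}(\tau_n)$ infinitely often, and take a weak limit point $(g,d)$ of the witnessing pairs. It lies in $\mathcal G_\infty\times D$. It satisfies $|y-g_\theta-d|_\nu=0$, because $q_n/n\to\sigma^2$. It also satisfies $F_t(g,d)\le\limsup\tau_n$ for each $t$. Thus $\Gamma(\theta)\le\limsup\tau_n$, which proves (a).

If $\Gamma(\theta)=0$, a weak limit point $(g,d)$ of a minimizing sequence attains the infimum. With model $g$ and nature $g_\theta+d$, the parameter $\theta$ is optimal and its discrepancy lies in $D$. The runs and the law of the field data are unchanged. Definition 1 gives (b). □

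### B.2. Proof of corollary 1

The kriging variance at a site $\zeta$ is at most $\min_j\|k(\cdot,\zeta)-k(\cdot,\zeta_j)\|_k^2$, where the $\zeta_j$ are the run sites. This tends to 0 uniformly, by density and uniform continuity. We may therefore take $\varepsilon_n\to0$, and then $\tau_n\to0$.

Functions in $H_k$ are continuous, so $\mathcal G_\infty=\{f\}$. Since $\mu\ll\nu$, every pair in the definition of $\Gamma(\theta)$ has $d=y-f_\theta$ almost everywhere for $\mu$. Hence $\Gamma(\theta)\ge l(y,f_\theta)-\inf_tl(y,f_t)>0$ for suboptimal $\theta$. Now apply theorems 1 and 2(a). □

## Appendix C: Proofs for Section 6

### C.1. Two preliminaries

*Lemma 2.* Let $\Theta=\bar\Theta$. Suppose that a random pair $V=(g,d)\in\mathcal G\times D$ always satisfies $g_\theta+d=y$ on the support of $\nu$, and $F_t(V)\le0$ at the parameters of the runs. If $\mathbb P\{F_t(V)>0\}\le\pi$ for each $t$, then statements (i) and (ii) of theorem 3 hold.

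*Proof.* For (ii), on the event $\sum e_i^2\le q_n$ every value of $V$ lies in $C(\theta)$. Given fewer than $1/\pi$ competitors, the union bound supplies a value of $V$ with $F_t(V)\le0$ for all of them.

For (i), run the method on $\bar\Theta$ and draw $V$ independently. Let $\Theta_v=\{t:F_t(v)\le0\}$. This set is closed and contains $\theta$ and the parameters of the runs. With probability at least $1-m\pi$, all the optimizer's answers lie in $\Theta_V$.

Now fix $v=(g,d)$. Consider the problem with parameter space $\Theta_v$, model $g$ and nature $g_\theta+d$. Its data have the original law, and $\theta$ is optimal with discrepancy in $D$. Let its optimizer return the original answer whenever that answer lies in $\Theta_v$. This is a valid rule because $\Theta_v\subset\bar\Theta$.

Couple the two executions through the same data and random numbers. They coincide if all the original answers lie in $\Theta_v$. By coverage in the new problem, the probability that this happens and $\theta$ is excluded is at most $\alpha$. Averaging over $V$ proves (i). □

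Both examples use the following construction. Linearly independent functions $f,\varphi_1,\ldots,\varphi_R$ form an orthonormal basis for the kernel $k=f\otimes f+\sum\varphi_j\otimes\varphi_j$. Make one run at a site where $f\ne0$ and every $\varphi_j$ vanishes, and take $\rho^2=1+\rho_0^2$. Then

$$\mathcal G=\Big\{f+\sum z_j\varphi_j:|z|\le\rho_0\Big\},\qquad\int\|\phi_{t,x}\|_k^2\,\mathrm d\mu=\sum_j|\varphi_j(\cdot,t)-\varphi_j(\cdot,\theta)|_\mu^2. \tag{5}$$

The true model corresponds to $z=0$. In both examples $\mu$ is counting measure.

### C.2. Proof of theorem 3(a)

*The problem.* Let $\mathbb X=\{1,2\}$ and identify functions on $\mathbb X$ with complex numbers. Take $\nu$ uniform, $y=0$, $\kappa$ the identity matrix and $\eta=1$, so that $b=\sqrt2$.

Let $\Theta$ be the closed unit disc in $\mathbb C$ together with the point $\theta=2$. For an integer $J$ chosen below, the admissible models are

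$$g_\theta=\sqrt{1-1/s},\qquad g_t=t-(1-|t|^2)\sum_{j=1}^J\sqrt j\,z_j\,\bar t^{\,j-1}\quad(|t|\le1),$$

where $z\in\mathbb C^J$ and $|z|^2\le s$. This has the form (5), with $2J$ real coefficients and one run giving the real part at $t=1$. Because

$$2(1-|t|^2)^2\sum_{j=1}^Jj|t|^{2j-2}\le2,$$

we may take $\varepsilon^2=2s$. With $\tau=1-2/s$, equation (1) gives the stated $K$, and $b^2/\tau\le4$.

*The parameter $\theta$ can be excluded.* Agreement with $y$ forces $d=-g_\theta$, which lies in $D$. Then $F_t=1-1/s-|g_t|^2$. Each admissible model is continuous on the disc and is the identity on its boundary. It has a zero, since otherwise $g_t/|g_t|$ would retract the disc onto the circle. Hence $\Gamma(\theta)=1-1/s>\tau$.

*The zero can be hidden.* Draw $\omega$ uniformly from the circle $|\omega|^2=1-e^{-s}$ and set $z_j=\omega^j/\sqrt j$. Then $|z|^2\le-\log(1-|\omega|^2)=s$, so the model is admissible. If the sum were infinite, $g_t$ would equal

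$$m_\omega(t)=t-\frac{(1-|t|^2)\,\omega}{1-\omega\bar t}=\frac{t-\omega}{1-\omega\bar t}.$$

The truncation error is at most $2|\omega|^{J+1}$ on the disc. Choose $J$ to make this at most $1/(4s)$.

The Möbius identity and a geometric series give

$$1-|m_\omega(t)|^2=\frac{(1-|t|^2)(1-|\omega|^2)}{|1-\omega\bar t|^2}\ge0,\qquad\mathbb E\frac1{|1-\omega\bar t|^2}=\frac1{1-|\omega|^2|t|^2}.$$

Therefore $\mathbb E\{1-|m_\omega(t)|^2\}\le e^{-s}$ for every $t$ in the disc.

Since $|m_\omega|\le1$, we have $|g_t|^2\ge|m_\omega(t)|^2-1/(2s)$. Thus $F_t>0$ implies $1-|m_\omega(t)|^2>1/(2s)$. By Markov's inequality this has probability at most $2se^{-s}$. Finally, $F_t=-1/s$ at the run parameter $t=1$, so lemma 2 applies. □

### C.3. Proof of theorem 3(b)

*The problem.* Let $\mathbb X=\{0,\ldots,L\}$ and write functions on $\mathbb X$ as elements of $\mathbb R\times\mathbb R^L$. Take $\kappa=\mathrm{diag}(1,1/L,\ldots,1/L)$ and $\eta^2=2$, so that $b=2$. Let $y=(1,0)$ and let $\nu$ be concentrated at input 0.

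Fix $\varepsilon\in(0,1]$. Let $\Theta$ consist of the unit sphere in $\mathbb R^L$ and two isolated points $\theta$ and $*$. For $z\in\mathbb R^L$ with $|z|\le1$, put

$$g_\theta=0,\qquad g_*=\Big(\frac\varepsilon L,\,-\frac{\varepsilon z}{\sqrt L}\Big),\qquad g_t=\big(\varepsilon(t\cdot z-\tfrac12),\,0\big)\quad(|t|=1).$$

This has the form (5), with one run at $(0,*)$, and $\varepsilon$ satisfies condition (2). Set $\tau=\varepsilon/(3L)$. Then $K=3L(\varepsilon+8)/2$ lies between $12L$ and $14L$.

The discrepancies that agree with $y$ at input 0 are $d=(1,w/\sqrt L)$ with $|w|\le1$. For these,

$$F_*=\frac\varepsilon L\Big(2-2w\cdot z-\frac\varepsilon L-\varepsilon|z|^2\Big),\qquad F_t=u(2-u),\quad u=\varepsilon(t\cdot z-\tfrac12)\le\tfrac12 .$$

*The parameter $\theta$ can be excluded.* If $|z|\ge3/5$, the competitor $t=z/|z|$ gives $F_t\ge0.15\varepsilon$. Otherwise $F_*\ge(\varepsilon/L)(2-1.2-0.1-0.36)$. Hence $\Gamma(\theta)\ge0.34\,\varepsilon/L>\tau$.

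*Each competitor refutes few pairs.* Take $z=w$ uniform on the unit sphere. Then $F_*<0$, and $F_t>0$ only if $t\cdot z>\frac12$. For $0\le r<1$, the cap $\{z:t\cdot z\ge r\}$ has probability at most $e^{-Lr^2/2}$ (Ball, 1997, lemma 2.2). Lemma 2 applies with $\pi=e^{-L/8}$. □

### C.4. Proof of theorem 4

*Local linearity.* The Gaussian space has the orthonormal basis $e^{-|t|^2/2}t^{\iota}/\sqrt{\iota!}$, indexed by multi-indices $\iota$ (Steinwart *et al.*, 2006). If $g(0)=0$ and $r=|t|\le1$, the Cauchy–Schwarz inequality gives

$$|g(t)-\nabla g(0)\cdot t|\le\|g\|_k\big\{r^2(1-e^{-r^2/2})^2+1-e^{-r^2}(1+r^2)\big\}^{1/2}\le\|g\|_k\,r^2. \tag{6}$$

The last step uses the bound $r^6/4+r^4/2$ for the term in braces. The basis also gives $|\nabla g(0)|\le\|g\|_k$.

*Encoding a formula.* Take a 3-SAT formula with $L\ge1$ variables and put $\rho=\lceil\sqrt{L+2}\,\rceil$. Form the following list of affine functions $B(z)=B_0+B_1\cdot z$ on $\mathbb R^L$:

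- the functions $4z_i-j$, for each $i$ and each integer $j\notin\{0,4\}$ with $|j|\le4\rho$;
- for each clause, the sum of its literals, where a literal is $z_i$ or $1-z_i$.

At a satisfying assignment $z\in\{0,1\}^L$, every $B(z)$ is a non-zero integer.

If the formula is unsatisfiable, every $z$ with $|z|\le\rho$ has $|B(z)|\le\frac12$ for some $B$. To see this, round each $4z_i$ to a nearest integer. If some result is neither 0 nor 4, a function of the first kind works. Otherwise $z$ is within $\frac18$ of a binary vector in each co-ordinate. That vector violates a clause, for which $|B(z)|\le\frac38$.

*The calibration problem.* Let $h=1/(1200\rho^3)$. The parameter space in $\mathbb R^{L+1}$ consists of

$$\theta=0,\qquad t^\circ=(-h,0),\qquad t_B=h\big(1+\tfrac54B_0,\ \tfrac54B_1\big)\ \text{ for each }B .$$

The runs are $f(0)=0$ and $f(t^\circ)=-h$. Let $\mu$ have unit mass, $\kappa=1$, $y=\eta=b=h$ and $q_1=0$. This problem can be constructed in polynomial time. The field observation forces $d=h$, so

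$$F_t=h^2-\{g(t)-h\}^2 .$$

Since $|B_0|\le4\rho$, $|B_1|\le4$ and $\rho\ge2$, we have $|t_B|\le8\rho h\le1$. For $g\in\mathcal G$, write $\nabla g(0)=(z_0,z)$. Inequality (6) at $t^\circ$ gives $|z_0-1|\le\rho h$. Applying it at $t_B$ then gives

$$\Big|\frac{g(t_B)-h}{h}-\frac54B(z)\Big|\le8\rho^2h+64\rho^3h\le\frac1{16}. \tag{7}$$

*The two cases.* Suppose that $z$ is a satisfying assignment, and put $g(t)=e^{-|t|^2/2}\,(e^{h^2/2},z)\cdot t$. This function reproduces both runs and has squared norm $e^{h^2}+|z|^2\le\rho^2$. By inequality (7), $|g(t_B)-h|>h$ for every $B$. Also $|g(t^\circ)-h|=2h$. Thus $\theta$ is the unique optimal parameter for the model $g$, and $\theta\in\mathrm{JS}(0)$.

Suppose instead that the formula is unsatisfiable. By inequality (7), each $g\in\mathcal G$ has a $B$ with $|g(t_B)-h|\le11h/16$. For that $B$ we have $F_{t_B}>h^2/2$. Hence $\theta\notin\mathrm{JS}(\tau)$ for $\tau=h^2/2$. This proves (a).

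*The size of $K$.* Let $g\in H_0$ have unit norm. Inequality (6) at $t^\circ$ now gives $|z_0|\le h$, and so

$$|g(t_B)|\le h(5+8\rho h+64\rho^2h)\le6h .$$

We may therefore take $\varepsilon=6\rho h$, which gives $K=6\rho(6\rho+4)=O(L)$.

Run a method satisfying the conditions of (b) on this problem. If the formula is satisfiable, the data are exactly those produced by the model $g$ built from a satisfying assignment. Coverage then bounds the probability of excluding $\theta$ by $\alpha$. If the formula is unsatisfiable, that probability is at least $\alpha+\beta$. So $O(\beta^{-2})$ repetitions decide satisfiability with bounded error. Since $K=O(L)$, the stated running time contradicts the hypothesis when $c_1$ is sufficiently small. □
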